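# The Price of Ignoring Decay in Time-Decaying Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying bandit, arms arrive over time and their means never increase. Algorithms built for stationary rewards overrate old arms there. We determine how much this costs UCB and Gaussian Thompson sampling, for Bernoulli rewards, $n$ rounds and $K=o(n/\ln^3 n)$ arms. We define a benchmark that depends only on the sequence of best means. Both algorithms earn it up to $o(n)$ on every instance, and UCB1 earns it up to $O(\sqrt{Kn\ln n})$. For every sequence with $K$ constant pieces, some instance holds them to the benchmark plus $o(n)$. Their worst-case regret is $(1/e+o(1))n$. If means decay no faster than the inverse square root of age and arms arrive at $m$ distinct times, both algorithms earn a fraction $1/(2+\ln m)$ of the optimum, up to $o(n)$. This fraction is sharp for $m=1$ and asymptotically sharp as $m\to\infty$.

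## 1 Introduction

A news portal that learns which article to display faces a multi-armed bandit (MAB) problem, in which the mean of an arm is a click-through rate (CTR). The usual algorithms, UCB [2] and Thompson sampling [1], rank an article essentially by its average CTR so far. Real articles keep arriving, however, and they grow stale. Komiyama and Qin [8] modeled this as the time-decaying MAB problem. They observed that UCB overrates old arms, and gave an algorithm with regret $\tilde O(\sqrt{Kn})$ when each mean is a combination of known decaying functions.

Their simulation also has an unexplained feature. Plain UCB, which ignores decay, does much better than Exp3.S, which is designed for change. This raises a question: *how much reward is UCB guaranteed when the arms decay?*

Most work on non-stationary rewards changes the algorithm, for example by discounting or windows [5], or by estimators designed for decreasing means [10,12]. Zheng et al. [13] design an algorithm for arriving arms with constant means. For UCB itself, Kocsis and Szepesvári [7] allow drift provided that the running averages converge. The closest work is by Mendelson and Tadmor [11], who use the inertia of sample means to force linear regret on UCB with one upward change. We know of no earlier guarantee for unmodified UCB under arbitrary decay, and of no sharp constant for its loss.

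Our answer rests on the following intuition. An old arm can displace a better one only while its average is high, and that average consists of clicks already collected. Moreover, UCB always draws down the highest average first. We turn these two facts into a recursion that gives the worst-case reward.

Several ingredients come from elsewhere. Past averages are used as upper bounds on a decreasing mean in [12]. Luring a learner with early rewards appears in [3,11]. Our benchmark is defined through the one-sided maximal function of Hardy and Littlewood [6], and we use the standard covering argument for that function. The benchmark dominates the monotone-price benchmark of Leonardi and Roughgarden [9]. The constant $1/e$ comes from the equal-revenue curve, as in monopoly pricing [4].

Our contributions are as follows, for Bernoulli arms with nonincreasing means and $K=o(n/\ln^3n)$. (1) We give a reward guarantee for UCB and Gaussian Thompson sampling in terms of the sequence of best CTRs. It is tight up to $o(n)$ for every sequence with $K$ constant pieces. (2) We show that the worst-case regret is $(1/e+o(1))n$. This is attained in the model of [8] with any one function that decays continuously to zero, on a suitable time scale. (3) For power-law decay, including the square-root law simulated in [8], we find the guaranteed fraction of the optimum. It is exact for simultaneous arrivals and asymptotically exact for many arrival times.

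## 2 Problem Setup

There are $n\ge3$ rounds and $K\le n$ arms. Arm $i$ is available from round $t_i$ onward, and some arm is available in round 1. In round $t$ the system pulls an available arm $I_t$ and receives a Bernoulli reward with mean $\mu_{I_t,t}$. Arrival times and means are fixed in advance. We assume throughout that

$$\mu_{i,t}\ \text{is nonincreasing in } t\ge t_i .$$

This includes the model $\mu_{i,t}=\mu_i+\sum_k a_{i,k}f_k(t-t_i)$ of [8] when the $f_k$ are nonincreasing and the weights are nonnegative.

Let $v_t$ be the largest mean available in round $t$. We call $v=(v_1,\dots,v_n)$ the *profile* of the instance. The optimal reward, the reward of an algorithm and its regret are

$$\mathrm{OPT}=\sum_{t=1}^n v_t,\qquad G=\mathbb E\sum_{t=1}^n\mu_{I_t,t},\qquad \mathrm R(n)=\mathrm{OPT}-G .$$

Let $N_i(t)$ and $S_i(t)$ be the numbers of pulls and clicks of arm $i$ by the end of round $t$. The *record* $\bar\mu_i(t)$ is the average of its true means over these pulls. Records never increase, and $\mu_{i,t}\le\bar\mu_i(t)\le\mu_{i,t_i}$.

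## 3 Algorithms and Benchmark

We study two algorithms. Each pulls a never-pulled available arm if there is one. Otherwise it pulls an arm with the largest index $g_{i,t}$. With $N=N_i(t-1)$ and $S=S_i(t-1)$, the indices are:

- **UCB:** $g_{i,t}=S/N+c\sqrt{(\ln t)/N}$, for a fixed $c>0$.
- **TS (Gaussian Thompson sampling):** $g_{i,t}=S/N+Z_{i,t}/\sqrt N$, with independent standard normal $Z_{i,t}$.

UCB1 [2] has $c=\sqrt2$, and the simulation in [8] uses values from $0.01$ to $1$.

For a nonnegative sequence $v$, define the *benchmark* by $B_0(v)=0$ and

$$B_t(v)=\max\Big\{B_{t-1}(v),\ \min_{0\le s<t}\big[B_s(v)+(t-s)v_t\big]\Big\}.\tag{1}$$

Say that a nondecreasing sequence $0=Y_0\le Y_1\le\dots\le Y_n$ *covers* $v$ if every $t\ge1$ has a *witness* $s<t$ with

$$Y_t-Y_s\ge(t-s)v_t .$$

In words, some window ending at $t$ has average reward at least $v_t$.

**Lemma 1.**

(a) *$B(v)$ covers $v$, and $B_t(v)\le Y_t$ for every cover $Y$ and every $t$.*

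(b) *For all prices $0\le p_1\le\dots\le p_n$, we have $B_n(v)\ge\sum_t p_t\mathbf 1\{v_t\ge p_t\}$.*

(c) *$B_n(v)\le\sum_tv_t$, with equality if $v$ is nondecreasing. Also $B_n(v)\le\max_t tv_t$, with equality if $v$ is nonincreasing.*

(d) *If $\epsilon\ge0$ and $v_t\le w_t+\epsilon$ for all $t$, then $B_n(v)\le B_n(w)+\epsilon n$.*

*Proof.* Part (a) follows from (1) by induction on $t$.

For (b), take the last $t$ with $v_t\ge p_t$, and a witness $s$. Then $B_t-B_s\ge(t-s)p_t\ge\sum_{s<u\le t}p_u$. Repeat on rounds $1,\dots,s$. The resulting intervals are disjoint and contain every round with $v_u\ge p_u$.

For (c), both $\sum_{u\le t}v_u$ and $\max_{u\le t}uv_u$ are covers, with witnesses $t-1$ and $0$ respectively. The equalities follow from (b), with $p=v$ and with a constant price.

For (d), the sequence $B_t(w)+\epsilon t$ covers $v$. ∎

The order of the profile matters. If $v$ equals $1,\frac12,0$ on the three thirds of the horizon, then $\mathrm{OPT}=n/2$ and $B_n=n/3$. In the order $1,0,\frac12$ we get $B_n=n/2$, although no prices in (b) yield more than $n/3$. The idle period wears down stale averages at no cost.

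## 4 Regret Bounds

Unless an algorithm is named, each statement holds for both UCB and TS. Implied constants may depend on $c$. Put $\delta_n=\sum_{t\le n}(1+\log_2t)\,t^{-c^2}$ for UCB and $\delta_n=0$ for TS. Then $\delta_n=o(n)$ for every $c>0$, and $\delta_n=O(\ln^2n)$ for $c\ge1$. We write

$$\Delta=O\big(K^{1/3}n^{2/3}\ln n\big)+\delta_n ,$$

which is $o(n)$ when $K=o(n/\ln^3n)$.

The first theorem says that the benchmark is always earned.

**Theorem 1.** *On every instance, $G\ge B_n(v)-\Delta$. For UCB,*

$$G\ge B_n(v)-O\big(\sqrt{Kn\ln n}\big)-\delta_n .$$

By Lemma 1(c), UCB1 therefore has regret $O(\sqrt{Kn\ln n})$ whenever the best CTR never falls, however the individual arms decay. This contains the usual stationary bound.

The second theorem says that the benchmark cannot be improved. A *decay shape* is a nonincreasing $y:[0,\infty)\to[0,1]$ with limit $1$ at $0$ and limit $0$ at infinity.

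**Theorem 2.**

(a) *Let $v\in[0,1]^n$ be constant on each of $K$ consecutive blocks of rounds. Some instance with $K$ arms has profile $v$ and $G\le B_n(v)+\Delta$.*

(b) *Let $y$ be a decay shape and let $\phi:[0,1]\to[0,1]$ be continuous. Let one arm arrive every $\lceil\sqrt n\rceil$ rounds, starting in round 1, with*

$$\mu_{i,t}=\phi(t_i/n)\,y\big((t-t_i)/n^{3/4}\big).$$

*Then $v_t=\phi(t/n)+o(1)$ uniformly in $t$, and $G=B_n(v)+o(n)$.*

The instances in (b) belong to the model of [8] with a single decaying function. The regret bound of [8] for time-decaying UCB is $\tilde O(n^{3/4})$ on them.

Next we compare the reward with the optimum. Let $\psi(x)=x+x\ln(1/x)$, with $\psi(0)=0$.

**Theorem 3.**

(a) *On every instance, $\mathrm R(n)\le n/e+\Delta$. If $K=o(n/\ln^3n)$, then $\mathrm{OPT}/n\le\psi(G/n)+o(1)$, uniformly over instances.*

(b) *For every decay shape and every $x\in(0,1]$, the instances of Theorem 2(b) with $\phi(s)=\min\{1,x/s\}$ have $G/n\to x$ and $\mathrm{OPT}/n\to\psi(x)$. For $x=1/e$, they have $\mathrm R(n)/n\to1/e$.*

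(c) *The supremum of $\mathrm R(n)$ over instances with two arms, both available from round 1, is $(1/e+o(1))n$.*

Since $x/\psi(x)\to0$ as $x\to0$, no fixed fraction of the optimum is guaranteed in general. Slow decay restores such a guarantee, and the fraction depends on the number of arrival times.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and let*

$$\rho(m)=\frac{1-\alpha}{1+\alpha\ln m}.$$

(a) *Suppose that $(t-t_i+1)^\alpha\mu_{i,t}$ is nondecreasing in $t$ for every arm, and that arms arrive in at most $m$ distinct rounds. Then $G\ge\rho(m)\,\mathrm{OPT}-\Delta$.*

(b) *Let $\eta>0$. For $m=1$, and for every sufficiently large $m$, there are instances with at most $m$ arrival rounds and at most $\max\{2,m\}$ arms such that*

$$\limsup_{n\to\infty}G/\mathrm{OPT}\le(1+\eta)\rho(m).$$

*Their arms have $t_i=1+\lfloor s_in\rfloor$ and $\mu_{i,t}=h_i\big(1+\frac{t-t_i}{\tau_in}\big)^{-\alpha}$, where $s_i,h_i,\tau_i$ do not depend on $n$.*

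With $\alpha=1/2$, the hypothesis of (a) holds for nonnegative combinations of constants and functions $(1+\text{age}/\tau)^{-1/2}$ with $\tau\ge1$. This is the decay law simulated in [8], and the guaranteed fraction is $1/(2+\ln m)$.

## 5 Proofs

### 5.1 The Benchmark Is Earned

The main step is deterministic. We give each arm a score, and assume that the pulled arm usually has nearly the largest score per pull. A small tolerance on a heavily pulled arm could be charged many times as the recursion (1) unfolds. A doubling argument prevents this.

**Lemma 2.** *Fix a sequence of pulls, $v\in[0,1]^n$ and $\epsilon>0$. Let the scores $\Sigma_i(t)$ be nondecreasing in $t$ and zero while $N_i(t)=0$. Let $\ell_t=\max_{i:N_i(t)>0}\Sigma_i(t)/N_i(t)$. Call round $t$ good if*

$$\ell_t\ge v_t\qquad\text{and}\qquad \Sigma_{I_t}(t)/N_{I_t}(t)\ge\min\{1,\ell_t\}-\epsilon ,$$

*and bad otherwise. If $b$ rounds are bad, then*

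$$\sum_i\Sigma_i(n)\ge B_n(v)-b-2\epsilon n(1+\log_2n).$$

*Proof.* Let $\lambda=2\epsilon(1+\log_2n)$ and

$$Y_t=\sum_i\Sigma_i(t)+\#\{\text{bad rounds}\le t\}+\lambda t .$$

By Lemma 1(a), it suffices to show that $Y$ covers $v$. If $t$ is bad or $v_t\le\lambda$, then $t-1$ is a witness. So let $t$ be good with $v_t>\lambda$.

For $k\ge0$ put $q_k=v_t-k\epsilon$. Let $s_k$ be the last round $s<t$ with $\ell_s<q_k$, or $0$ if there is none. Then $s_k$ is nonincreasing in $k$, and

$$\ell_r\ge q_k\ \text{ for } s_k<r\le t,\qquad \Sigma_i(s_k)\le q_kN_i(s_k)\ \text{ for all } i.\tag{2}$$

Let $r_i$ be the last good round up to $t$ in which arm $i$ was pulled, or $0$ if there is none. Put

$$P_k=\{i:r_i>s_k\},\qquad W_k=\sum_{i\in P_k}N_i(r_i).$$

The sets $P_k$ increase with $k$, and $1\le W_k\le n$. Hence some even $k$ with $2\le k\le2(1+\log_2n)$ satisfies $W_k\le2W_{k-2}$. Fix this $k$, and note that $0<v_t-\lambda\le q_k\le1$.

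For any $j$ and any $i\in P_j$, the goodness of $r_i$ and (2) give $\Sigma_i(t)\ge\Sigma_i(r_i)\ge(q_j-\epsilon)N_i(r_i)$. Use this with $j=k-2$ on $P_{k-2}$, and with $j=k$ on the rest of $P_k$:

$$\sum_{i\in P_k}\Sigma_i(t)\ge(q_k-\epsilon)W_k+2\epsilon W_{k-2}\ge q_kW_k .$$

Scores outside $P_k$ do not decrease, so the second part of (2) gives

$$\sum_i\big(\Sigma_i(t)-\Sigma_i(s_k)\big)\ge q_k\sum_{i\in P_k}\big(N_i(r_i)-N_i(s_k)\big).$$

The last sum counts every good round in $(s_k,t]$. Each bad round adds $1\ge q_k$ to $Y$. Therefore $Y_t-Y_{s_k}\ge(q_k+\lambda)(t-s_k)\ge v_t(t-s_k)$. ∎

We now control the noise. Let $D_{i,N}$ be the sum of reward minus mean over the first $N$ pulls of arm $i$, with zero increments after its last pull. This is a martingale in $N$, and the maximal Azuma–Hoeffding inequality gives

$$\Pr\Big(\max_{N'\le N}\pm D_{i,N'}\ge x\Big)\le e^{-2x^2/N}\qquad(x\ge0).\tag{3}$$

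Applying (3) to each range $2^k\le N<2^{k+1}$ gives, for a fixed arm $i$,

$$\Pr\big(\exists N\le t:\ D_{i,N}<-c\sqrt{N\ln t}\,\big)\le(1+\log_2t)\,t^{-c^2}.\tag{4}$$

Call a set $\Gamma$ of rounds *$\epsilon$-greedy* if every $t\in\Gamma$ satisfies

$$\bar\mu_{I_t}(t)\ge v_t-\epsilon,\qquad \bar\mu_{I_t}(t)\ge\bar\mu_{I_u}(t)-\epsilon\quad\text{for all } u\in\Gamma,\ u\le t.\tag{5}$$

Apart from the sharper error term in Theorem 1, the next lemma is the only property of the algorithms that we use.

**Lemma 3.** *For $0<\epsilon\le1$, a run of UCB or TS has a random $\epsilon$-greedy set $\Gamma$ with*

$$\mathbb E\,(n-|\Gamma|)\le O(K\epsilon^{-2}\ln n)+\delta_n .$$

*Proof.* Let $\mathcal E$ be the event that $|D_{i,N}|\le\sqrt{2N\ln n}$ and $|Z_{i,t}|\le\sqrt{8\ln n}$ for all $i$ and all $N,t\le n$. It fails with probability at most $4/n^2$, and then we take $\Gamma=\emptyset$.

Call an arm *mature* in round $t$ if $N_i(t-1)\ge N_0=\lceil C\epsilon^{-2}\ln n\rceil$. For a large enough constant $C$, on $\mathcal E$ the index of every mature arm is within $\epsilon/4$ of $\bar\mu_i(t-1)$. One further pull changes its record by at most $\epsilon/4$.

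On $\mathcal E$, let $\Gamma$ consist of the rounds in which $I_t$ is mature and $g_{I_t,t}\ge v_t-\epsilon/2$. In such a round $\bar\mu_{I_t}(t)\ge g_{I_t,t}-\epsilon/2$, and every other mature arm has record at most $g_{I_t,t}+\epsilon/4$. Hence (5) holds.

At most $KN_0$ rounds pull an immature arm. On $\mathcal E$, any other round outside $\Gamma$ satisfies the following event $A_t$: all available arms have been pulled before, and all indices are below $v_t-\epsilon/2$. Fix a best arm $j$ of round $t$. It is not random, and its record is at least $v_t$.

For UCB, $A_t$ implies the event in (4) for arm $j$. So $\sum_t\Pr(A_t)\le\delta_n$.

For TS we use the comparison of Agrawal and Goyal [1]. On $\mathcal E$, the event $A_t$ requires $j$ to be immature. Condition on a past in which all available arms have been pulled and $N=N_j(t-1)<N_0$. Then $g_{j,t}\ge v_t$ with probability at least $p_{j,N}=\Phi(D_{j,N}/\sqrt N)$, independently of the other indices. Here $\Phi$ is the standard normal distribution function. Thus

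$$\Pr(A_t\mid\text{past})\le\Pr(I_t=j\mid\text{past})/p_{j,N}.$$

Each pair $(j,N)$ is followed by at most one pull of $j$ at that count. The expected number of these rounds is therefore at most $\sum_j\sum_{1\le N<N_0}\mathbb E[1/p_{j,N}]$. Each term is $O(1)$, by (3) and the bound $1/\Phi(-x)=O(e^{x^2})$ for $x\ge0$. ∎

**Proof of Theorem 1.** Take $\Gamma$ from Lemma 3 with $\epsilon=(K/n)^{1/3}$. Set $\Sigma_i(t)=N_i(t)(\bar\mu_i(t)+\epsilon)$ from the first pull of $i$ in $\Gamma$ onward, and $\Sigma_i(t)=0$ before it. These scores are nondecreasing, and (5) makes every round of $\Gamma$ good. Also $\sum_i\Sigma_i(n)\le\sum_t\mu_{I_t,t}+\epsilon n$. Taking expectations in Lemma 2 gives $G\ge B_n(v)-\Delta$.

For the sharper UCB bound, set

$$\Sigma_i(t)=S_i(t)+c\sqrt{N_i(t)\ln t},\qquad \epsilon=\sqrt{K/(n\ln n)} .$$

At most $K/\epsilon$ rounds have $N_{I_t}(t)\le1/\epsilon$. Consider any other round, and let $N=N_{I_t}(t)\ge2$. All available arms have been pulled, and $I_t$ has the largest index $g$.

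For $i\ne I_t$, the ratio $\Sigma_i(t)/N_i(t)$ equals $g_{i,t}\le g$. For $I_t$, the ratio is at least $(1-1/N)g$. It is therefore at least $(1-1/N)\ell_t\ge\min\{1,\ell_t\}-\epsilon$. Moreover, $\ell_t\ge v_t$ unless the event in (4) occurs for a fixed best arm of round $t$.

Hence $\mathbb Eb\le K/\epsilon+\delta_n$. By Cauchy–Schwarz, $\mathbb E\sum_i\Sigma_i(n)\le G+c\sqrt{Kn\ln n}$. Lemma 2 gives the claim. ∎

### 5.2 The Benchmark Is Tight

**Lemma 4.** *Let $w$ be any nonnegative sequence. Let $z_t$ be the largest current mean among available arms whose initial mean $\mu_{i,t_i}$ exceeds $w_t$, with $z_t=0$ if there are none. Then*

$$G\le B_n(w)+\sum_tz_t+\Delta .$$

*Proof.* Take $\Gamma$ from Lemma 3 with $\epsilon=(K/n)^{1/3}$. Call round $t$ *counted* if $t\in\Gamma$ and the initial mean of $I_t$ is at most $w_t$. Let $X_t$ be the sum of $\mu_{I_u,u}$ over counted rounds $u\le t$. The other rounds contribute at most $\sum_tz_t+n-|\Gamma|$. It remains to prove $X_t\le B_t(w)+\epsilon t$, which we do by induction.

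The step is immediate if $t$ is not counted. If it is counted, then $\bar\mu_{I_t}(t)\le w_t$. By (5), every arm pulled in $\Gamma$ so far has record at most $w_t+\epsilon$.

For any $s<t$, the pulls of such an arm in $(s,t]$ are its most recent ones, so their means average at most its record. Summing over these arms gives $X_t-X_s\le(t-s)(w_t+\epsilon)$. Hence

$$X_t\le\min_{s<t}\big[B_s(w)+(t-s)w_t\big]+\epsilon t\le B_t(w)+\epsilon t.\qquad∎$$

**Proof of Theorem 2.** (a) Let arm $k$ arrive at the start of block $k$. Give it mean $v_t$ during that block and mean $0$ afterward. Lemma 4 applies with $w=v$ and $z=0$.

(b) Let $\omega_n\to0$ be the modulus of continuity of $\phi$ at distance $n^{-1/8}$, and put $w_t=\phi(t/n)+\omega_n$. Arms of age at most $n^{7/8}$ have initial mean at most $w_t$. Older arms have current mean at most $y(n^{1/8})=o(1)$. The youngest arm has age below $\sqrt n$, so its mean is $\phi(t/n)+o(1)$.

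Thus $v_t=\phi(t/n)+o(1)$ and $z_t=o(1)$, uniformly in $t$. Since $K\le\sqrt n+1$, Lemmas 4 and 1(d) give $G\le B_n(v)+o(n)$. Theorem 1 gives the reverse inequality. ∎

### 5.3 Worst-Case Regret

An arm can be neglected throughout the run if it stays below the running average of another arm.

**Lemma 5.** *Let $\phi_1,\phi_2:[0,1]\to[0,1]$ be continuous and nonincreasing. Put $\bar\phi_1(s)=\frac1s\int_0^s\phi_1$ and $\bar\phi_1(0)=\phi_1(0)$, and suppose that $\phi_2<\bar\phi_1$ on $[0,1]$. On the two-arm instance with $t_1=t_2=1$ and $\mu_{i,t}=\phi_i((t-1)/n)$, we have $\mathbb EN_2(n)=o(n)$. Consequently $G/n\to\int_0^1\phi_1$.*

*Proof.* Let $3\gamma=\min(\bar\phi_1-\phi_2)>0$. Take any $\eta\in(0,1)$ so small that $\phi_1$ varies by at most $\gamma$ on intervals of length $\eta$. By Lemma 3 and Markov's inequality, with probability $1-o(1)$ there is a $\gamma$-greedy set $\Gamma$ that misses $o(n)$ rounds. We show that then $N_2(n)<\eta n$ for large $n$.

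For $t\le\eta n$ we have $v_t\ge\phi_2(0)+2\gamma$. By (5), all rounds of $\Gamma$ in this range pull arm 1, and there is at least one such round.

Suppose that the $N$-th pull of arm 2, with $2\le N\le\eta n$, occurs in a round $t\in\Gamma$. For $k\le N_1(t)$, the $k$-th pull of arm 1 occurred by round $k+\eta n$. Its mean was therefore at least $\phi_1((k-1)/n)-\gamma$. Since $N_1(t)\le t-1$ and $\bar\phi_1$ is nonincreasing, averaging over $k$ gives

$$\bar\mu_1(t)\ge\bar\phi_1((t-1)/n)-\gamma\ge\mu_{2,t}+2\gamma .$$

By (5), $\bar\mu_2(t)\ge\mu_{2,t}+\gamma$. This pull lowers the record of arm 2 by

$$\frac{\bar\mu_2(t)-\mu_{2,t}}{N-1}\ge\frac{\gamma}{N}.$$

If $N_2(n)\ge\eta n$, this happens for all but $o(n)$ of the values $N\le\eta n$, so the total decrease tends to infinity. That is impossible, because the record lies in $[0,1]$ and never increases. ∎

**Proof of Theorem 3.** (a) Let $\beta=B_n(v)/n\in[0,1]$. Lemma 1(b) with a constant price $p>0$ gives $\#\{t:v_t\ge p\}\le n\beta/p$. Hence

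$$\mathrm{OPT}=\int_0^1\#\{t:v_t\ge p\}\,dp\le n\int_0^1\min\{1,\beta/p\}\,dp=n\psi(\beta).$$

The function $\psi$ is increasing and uniformly continuous on $[0,1]$, and $\psi(\beta)-\beta\le1/e$. Both claims follow from Theorem 1.

(b) Here $\int_0^1\phi=\psi(x)$, and Lemma 1(c,d) gives $B_n(v)=xn+o(n)$. Apply Theorem 2(b).

(c) Let $x=1/e$ and let $\eta>0$ be small. Let $\phi_1$ equal $1$ on $[0,x]$, vanish on $[x+\eta,1]$, and be linear in between. Let $\phi_2(s)=(1-\eta)\min\{1,x/s\}$, so that $\phi_2<\bar\phi_1$. Lemma 5 gives

$$\liminf_n\mathrm R(n)/n\ge(1-\eta)\psi(x)-x-\eta .$$

The right side tends to $1/e$ as $\eta\to0$. Part (a) gives the matching upper bound. ∎

### 5.4 Power-Law Decay

**Proof of Theorem 4(a).** By Theorem 1, it suffices to show $\mathrm{OPT}\le B_n(v)/\rho(m)$.

Split the horizon at the vertices of the greatest convex minorant of the points $(t,B_t)$, $0\le t\le n$. Consider one piece $(a,b]$, with length $L=b-a$ and slope $p$, so that $B_b-B_a=pL$. All the points lie on or above the line through $(a,B_a)$ and $(b,B_b)$. Hence every window ending at $a$ or at $b$ has average increment at most $p$. In particular $v_b\le p$, and $v_a\le p$ if $a\ge1$.

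For $q>p$, let $H(q)=\#\{t\in(a,b]:v_t\ge q\}$. We bound $H(q)$ in two ways.

First, let $t\in(a,b]$ have $v_t\ge q$. If its witness $s$ is smaller than $a$, then

$$B_t-B_a\ge q(t-s)-p(a-s)\ge q(t-a).$$

So some window inside $(a,b]$ that ends at $t$ has average increment at least $q$. The covering argument of Lemma 1(b) gives $H(q)\le pL/q$. If $p=0$, it follows that $v$ vanishes on the piece, so assume $p>0$.

Second, suppose that $\mu_{i,t}\ge q$ for some $t\in(a,b]$. Arm $i$ arrived after round $a$, since otherwise $\mu_{i,t}\le v_a\le p$. The decay hypothesis gives

$$q\,(t-t_i+1)^\alpha\le\mu_{i,b}\,(b-t_i+1)^\alpha\le pL^\alpha .$$

Each arrival round thus accounts for at most $L(p/q)^{1/\alpha}$ values of $t$. Hence $H(q)\le mL(p/q)^{1/\alpha}$.

Integrating over $q=pz$, we obtain

$$\sum_{a<t\le b}v_t\le pL\int_0^\infty\min\{1,\ z^{-1},\ mz^{-1/\alpha}\}\,dz=pL\Big(1+\frac{\alpha\ln m}{1-\alpha}+\frac{\alpha}{1-\alpha}\Big)=\frac{B_b-B_a}{\rho(m)} .$$

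Summing over the pieces completes the proof. ∎

**Proof of Theorem 4(b).** It suffices to obtain the factor $1+O(\eta)$ for small $\eta$, with an implied constant that depends only on $\alpha$.

*One arrival round.* Let $\phi_1(s)=(1+s/\tau)^{-\alpha}$ for $s\ge0$, and let $\theta=(1-\eta)/(1-\alpha)$. The quantity $(s/\tau)^\alpha\bar\phi_1(s)$ depends only on $s/\tau$, and it tends to $1/(1-\alpha)$ as $s/\tau\to\infty$. Choose $A>0$, independent of $\tau$, such that it exceeds $\theta$ whenever $s/\tau\ge A$. Then

$$\phi_2(s):=\theta\,(A+s/\tau)^{-\alpha}<\bar\phi_1(s+A\tau)\le\bar\phi_1(s)\le1 .$$

Both curves have the required form. By Lemma 5, $\limsup_nG/\mathrm{OPT}\le\int_0^1\phi_1\big/\int_0^1\phi_2$. As $\tau\to0$, this ratio tends to $1/\theta=\rho(1)/(1-\eta)$.

*Many arrival rounds.* Let $x\in(0,1)$ and $\phi(s)=x/\max\{x,s\}$. Starting from $s_1=0$, and for as long as $s_i<1$, create an arm with

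$$h_i=\phi(s_i),\qquad \tau_i=\eta^{1+1/\alpha}\max\{x,s_i\}^{1/\alpha},\qquad s_{i+1}=s_i+\eta\tau_i .$$

We first count the arms. On $[s_i,s_{i+1}]$ we have $\max\{x,s\}\le2\max\{x,s_i\}$. The integral of $\max\{x,s\}^{-1/\alpha}$ over this interval is therefore at least $2^{-1/\alpha}\eta^{2+1/\alpha}$. Its integral over $[0,\infty)$ is $x^{1-1/\alpha}/(1-\alpha)$. So there are at most $Cx^{1-1/\alpha}$ arms, where $C$ depends only on $\alpha$ and $\eta$. For $m>C$, choose $x=(C/m)^{\alpha/(1-\alpha)}$. Then there are at most $m$ arms.

At scaled time $s\in[s_i,s_{i+1})$, the curve of arm $i$ is at least $\phi(s)(1+\eta)^{-\alpha}$. Hence

$$\liminf_n\mathrm{OPT}/n\ge(1-\eta)\psi(x).$$

Now apply Lemma 4 with $w_t=\phi(t/n)/(1-\eta)$. By Lemma 1(c), $B_n(w)\le xn/(1-\eta)$. Since $\phi((1-\eta)s)\le\phi(s)/(1-\eta)$, an arm with $h_i>w_t$ has $s_i<(1-\eta)t/n$, and so $t-t_i+1\ge\eta t$. Once $n$ is large enough that $\tau_in\ge1$ for all $i$, the mean of such an arm is at most

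$$h_i\Big(\frac{\tau_in}{\eta t}\Big)^{\alpha}=\eta x\,(n/t)^{\alpha}.$$

Thus $\sum_tz_t\le\eta xn/(1-\alpha)$, and $\limsup_nG/n\le(1+O(\eta))x$. We conclude that

$$\limsup_n\frac{G}{\mathrm{OPT}}\le\frac{1+O(\eta)}{1+\frac{\alpha}{1-\alpha}\ln(m/C)} .$$

For all sufficiently large $m$, this is at most $(1+O(\eta))\rho(m)$. ∎

## 6 Conclusion

For Bernoulli arms with nonincreasing means and $K=o(n/\ln^3n)$, the recursion (1) describes what UCB and Gaussian Thompson sampling can guarantee from the profile alone. Ignoring decay costs them $(1/e+o(1))n$ in the worst case. Under square-root decay with $m$ arrival times, they keep a fraction $1/(2+\ln m)$ of the optimum, up to $o(n)$. Two questions remain open: (1) the exact fraction in Theorem 4 for each fixed $m\ge2$, and (2) whether Thompson sampling also earns the benchmark up to $\tilde O(\sqrt{Kn})$.
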